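# The Tails of Distributions Drawn from Dirichlet Diffusion Tree Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a Dirichlet diffusion tree prior is a Gaussian distribution. I show that a distribution drawn from the prior nevertheless has tails lighter than those of every Gaussian. For any non-zero divergence function that is integrable on $[0,t]$ for all $t<1$, I find the almost sure asymptotic form of minus the log probability outside a ball of radius $R$. For a non-decreasing divergence function, this has order $R^4$ exactly when the cube root of the function is integrable. For the divergence function $c/(1-t)$, with unit diffusion variance, it equals $R^4/(54c)+|\alpha_1|R^{8/3}/(12c)+o(R^{8/3})$, where $\alpha_1$ is the largest zero of the Airy function. For data generated from this family, the radius of a sample of size $n$ grows as $(\log n)^{1/4}$, and the sequence of radii determines both $c$ and the diffusion variance.

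## 1 Introduction

A prior over distributions commits us to beliefs about how far from the centre the data can fall. These beliefs cannot be read from the prior mean. Doss and Sellke (1982) showed that a distribution drawn from a Dirichlet process has much lighter tails than its base measure, and Palacios Ramírez, de Carvalho, and Gutiérrez Inostroza (2022) found a milder effect for the stable law process.

The Dirichlet diffusion tree priors of Neal (2001) generate data points as the ends of Brownian paths that separate at a rate set by a "divergence function", $a(t)$. Each path is an ordinary Brownian motion, so the prior mean is $N(0,\sigma^2I)$ whatever $a(t)$ may be. Neal studied how $a(t)$ affects the random distribution, $\mu$, at small scales. In this paper, I ask what it does at large scales. How much probability does $\mu$ put far from the origin?

The answer involves an exponent that appears nowhere in the definition of the prior. For both families of divergence functions that Neal proposed, the probability beyond radius $R$ is $\exp(-(C+o(1))R^4)$, with an explicit constant $C$. Roughly, the reason is that the number of clusters at a given time with probability at least $e^{-k}$ is exponential in $\sqrt k$, and the largest of that many Gaussian variables has order $k^{1/4}$. Theorem 1 gives the leading term for every divergence function that is non-zero and integrable away from $t=1$. Theorem 2 gives the second term for $a(t)=c/(1-t)$. That term is what separates the effect of $c$ from the effect of $\sigma$.

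I know of no earlier result on the tails of these priors. The closest work in method concerns branching random walks. Derrida and Spohn (1988) found the free energy of a polymer on a tree, and Bovier and Kurkova (2004) showed that a convex hull governs the inhomogeneous Gaussian case. Fang and Zeitouni (2012) found a cube-root correction to the maximum in a varying environment. Its Airy constant is due to Nolen, Roquejoffre, and Ryzhik (2015), Maillard and Zeitouni (2016), and Mallein (2015), whose theorem I use.

Those results describe long times in a bounded environment. Here time is fixed, clusters split infinitely often, and the environment can be singular at $t=1$. Furthermore, the second term of the tail cannot be recovered from the second term of the Laplace transform by the usual inversion, so a separate argument is needed.

Section 2 describes $\mu$ as a population of moving masses. Section 3 finds the tail in general, and Section 4 gives examples and states the second-order result, which is proved in Section 5. Section 6 makes comparisons with other priors, and Section 7 discusses consequences for inference.

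## 2 The prior as a population of moving masses

The data lie in $\mathbb R^p$. I assume throughout that $a(t)\ge0$, that $A(t)=\int_0^t a$ is finite for $t<1$, and that $A(1)>0$. The value $A(1)$ may be infinite, but infinite peaks in $a(t)$ are excluded. Since $\sigma$ only rescales $\mu$, I set $\sigma=1$ in the proofs. Constants written as $C$ may change from line to line.

### 2.1 Generation of the distribution

In Neal's procedure, a new path that is following $m$ earlier paths leaves them at rate $a(t)/m$. At an existing branch point, it chooses a branch in proportion to the number of earlier paths on each. His equation (8) shows that $m$ paths moving together separate into two given groups, of sizes $n_1$ and $n_2$, at $a(t)$ times the rate

$$\frac{(n_1-1)!\,(n_2-1)!}{(m-1)!}=\int_0^{1/2}\big[u^{n_1}(1-u)^{n_2}+u^{n_2}(1-u)^{n_1}\big]\frac{du}{u(1-u)}.$$

The groups therefore form a homogeneous fragmentation (Bertoin 2006, Chapter 3), run on the clock $A(t)$. It is the critical beta-splitting fragmentation of Aldous and Janson (2024).

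Substituting $u=1/(1+e^y)$ turns $du/(u(1-u))$ into $dy$. Following the larger part at each split then gives this description. A *founder* of mass one starts at the origin. Each individual moves by an independent Brownian motion, and has children at the points $(t,y)$ of an independent Poisson process with intensity $a(t)\,dt\,dy$ on $y>0$. A child with *mark* $y$ starts at its parent's position and takes the fraction $1/(1+e^y)$ of its parent's current mass. A data point follows the mass, and $\mu$ is the distribution of its final position given the population.

Let $m_i(t)$ and $X_i(t)$ be the masses and positions at time $t$. Then

$$\mu=\sum_i m_i(t)\,\mu_i(\,\cdot-X_i(t)).\tag{1}$$

Given the past, the $\mu_i$ are independent copies of $\mu^t$, the distribution produced by one founder starting at time $t$. When $A(1)$ is finite, (1) also holds at $t=1$, with the $\mu_i$ being point masses at zero.

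Let $k_i$ be the sum of the marks of $i$ and its ancestors. Then

$$-\log m_i(t)=k_i+\Delta_i(t),\tag{2}$$

where $\Delta_i(t)$ is the sum of $\log(1+e^{-y})$ over all births along the ancestral path of $i$ up to time $t$, whether that path passes to the child or stays with the parent.

### 2.2 Expected sums over the population

Give the founder weight one. Suppose that at a birth with mark $y$, the parent and child receive $w_0(y)$ and $w_1(y)$ times the parent's previous weight. Summing over lines of descent with the Poisson formula shows that the expected total weight at time $t$ is

$$\exp\Big(A(t)\int_0^\infty(w_0+w_1-1)\,dy\Big).\tag{3}$$

For a vector $\beta$, define

$$Y_i(t)=\log m_i(t)+\beta\cdot X_i(t),\qquad \Lambda(\beta)=\log\int e^{\beta\cdot x}\mu(dx),$$

and let $\Lambda^t$ be the same function for $\mu^t$. The distributions of these quantities depend only on the length of $\beta$, which I also write as $\beta$. From (3), for $\theta>0$,

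$$E\sum_i e^{\theta Y_i(t)}=\exp\big(A(t)\kappa(\theta)+t\beta^2\theta^2/2\big),\qquad \kappa(\theta)=\int_0^1\frac{u^{\theta-1}-1}{1-u}\,du=\psi(1)-\psi(\theta),\tag{4}$$

where $\psi$ is the digamma function.

The function $\kappa$ is decreasing and convex, with $\kappa(1)=0$. On $(0,1]$ we have $\kappa\le1/\theta$, $-\kappa'\ge1/\theta^2$, and $\kappa''\le C/\theta^3$. Also, the function

$$H(\theta)=\theta(\kappa-\theta\kappa')=2-\theta\big[\psi(1+\theta)-\psi(1)-\theta\psi'(1+\theta)\big]$$

decreases from $2$ to $\pi^2/6$ on this interval, because the bracketed term increases from zero.

## 3 The tail for a general divergence function

### 3.1 Statement of the result

Let $\hat A$ be the greatest convex function below $A$ on $[0,1)$, and let $\hat a$ be its right derivative. When $a$ is non-decreasing, $\hat a=a$ almost everywhere. For each $s<1$, the convex function $A(s)(t-s)_+/(1-s)$ lies below $A$. Hence $\hat A(1)=A(1)$, and $\hat a$ is not identically zero. Define

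$$G(a,\beta)=\inf_{0<\theta\le1}\Big[\frac{a\kappa(\theta)}{\theta}+\frac{\beta^2\theta}{2}\Big],\qquad F(\beta)=\int_0^1G(\hat a(t),\beta)\,dt,$$

$$I(R)=\sup_{\beta\ge0}\,[\beta R-F(\beta)],\qquad J=\int_0^1\hat a(t)^{1/3}dt\in(0,\infty].$$

**Theorem 1.** *Under the assumptions of Section 2, with probability one, $\Lambda(\beta)\sim F(\sigma|\beta|)$ as $|\beta|\to\infty$, and for every unit vector $v$,*

$$-\log\mu(|x|>R)\ \sim\ -\log\mu(v\cdot x>R)\ \sim\ I(R/\sigma)\qquad(R\to\infty).$$

*Moreover, $I(R)/R^2\to\infty$ and $I(R)/R^4\to1/(16J^3)$, the last limit being zero if $J=\infty$.*

I begin with the properties of $F$. Let $\theta_*(a,\beta)$ attain the infimum in $G$. For $0<a\le3\beta^2/\pi^2$, it solves

$$\beta^2\theta_*^3=2aH(\theta_*),\qquad\text{so that}\qquad 3a\le\beta^2\theta_*^3\le4a.\tag{5}$$

For larger $a$, we have $\theta_*=1$ and $G=\beta^2/2$. For $a=0$, put $\theta_*=0$. Trying $\theta=\min(1,(4a/\beta^2)^{1/3})$ shows that

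$$G(a,\beta)\le\gamma a^{1/3}\beta^{4/3},\qquad\gamma=\tfrac34\,4^{1/3}.\tag{6}$$

By (5), $\theta_*$ is non-decreasing in $a$. As $\beta$ grows, $\theta_*$ decreases to zero and $\beta^2\theta_*^3$ increases to $4a$. Since $\partial G/\partial\beta=\beta\theta_*$, it follows that $F'(\beta)/\beta$ decreases to zero and $F'(\beta)/\beta^{1/3}$ increases to $4^{1/3}J$. In particular,

$$r^{1/3}\le F'(r\beta)/F'(\beta)\le r\qquad(r\ge1),\tag{7}$$

and $F(\beta)\ge F(1)\beta^{4/3}$ for $\beta\ge1$. Because $I'$ is the inverse function of $F'$, the two limits for $I$ in the theorem follow.

### 3.2 Proof of the upper bound for $\Lambda$

The upper bound uses the fractional moment method, with an exponent that changes over time.

**Lemma 1.** *If $\theta_t\in(0,1]$ is non-decreasing and right-continuous, then*

$$\frac1{\theta_0}\log Ee^{\theta_0\Lambda(\beta)}\le\int_0^1\Big[\frac{a(t)\kappa(\theta_t)}{\theta_t}+\frac{\beta^2\theta_t}{2}\Big]dt.$$

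*The corresponding bound on $[s,1]$ holds for $\Lambda^s$.*

*Proof.* Suppose first that $\theta_t$ takes finitely many values, and that it equals $\theta$ on $[s,s')$ and $\theta'\ge\theta$ at $s'$. Use (1), the inequality $(\sum z_i)^\theta\le\sum z_i^\theta$, equation (4), and Jensen's inequality. These give

$$Ee^{\theta\Lambda^s}\le\exp\Big(\int_s^{s'}\big[a\kappa(\theta)+\beta^2\theta^2/2\big]dt\Big)\big(Ee^{\theta'\Lambda^{s'}}\big)^{\theta/\theta'}.$$

Iterate this up to the last interval, $[s,1)$. If $\theta=1$ there, use $Ee^{\Lambda^s}=e^{\beta^2(1-s)/2}$. If $\theta<1$ there, either $A(1)$ is finite and we can take $s'=1$, or the claimed bound is infinite.

For general $\theta_t$, round up to a multiple of $1/n$. This does not decrease the left side, and it increases the right side by at most $\beta^2/(2n)$. ∎

Apply the lemma with $\theta_t=\theta_*(\max(\hat a(t),\epsilon),\beta)$. The function $\kappa(\theta_t)/\theta_t$ is a non-increasing function of $\hat a(t)$. Each of its upper level sets is therefore an initial interval, ending at $0$, at $1$, or at a point where $\hat a$ is not locally constant. At all such points $A=\hat A$. We may therefore replace $a$ by $\hat a$ in the integral, which by (6) is then at most $F(\beta)+\gamma\epsilon^{1/3}\beta^{4/3}$.

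For large $\beta$, equation (5) gives $\theta_0\ge\epsilon^{1/3}\beta^{-2/3}$. Markov's inequality now shows that, for $z>0$,

$$P\big(\Lambda(\beta)>F(\beta)+\gamma\epsilon^{1/3}\beta^{4/3}+z\big)\le\exp(-\epsilon^{1/3}\beta^{-2/3}z).\tag{8}$$

### 3.3 A lower bound when the divergence function is constant

The optimal $\theta$ tends to zero as $\beta$ grows, so we need an estimate that is uniform in $\theta$.

**Lemma 2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If the divergence function has the constant value $a\in(0,3\beta^2/\pi^2]$ for a time $\ell$, then*

$$E\log\sum_ie^{Y_i(\ell)}\ge(1-\epsilon)\,\ell\,G(a,\beta)-C_\epsilon(\beta^2/a)^{1/3}.$$

*Proof.* Put $\phi(\theta)=a\kappa(\theta)+\beta^2\theta^2/2$, so that $G=\phi(\theta_*)/\theta_*=\phi'(\theta_*)$. Fix $\eta\in(0,1/4)$, and let

$$\theta=(1-\eta)\theta_*,\qquad q=1/(1-\eta),\qquad h=\theta_*/a,\qquad W_t=\sum_ie^{\theta Y_i(t)-t\phi(\theta)}.$$

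Then $W_t$ is a martingale with mean one. The constants below do not depend on $a$, $\beta$, or $\ell$.

I first bound a moment of $W_t$, following Biggins (1992). Split a sum over pairs according to the time at which the pair separated. Since $\kappa(2\theta)\le2\kappa(\theta)$ and $\int u^\theta(1-u)^\theta dy\le1/\theta$, this gives

$$E\Big(\sum_im_i(h)^\theta\Big)^2\le e^{2ah\kappa(\theta)}(1+2ah/\theta).$$

By (5), $\theta^2\beta^2h\le4$, so the positions contribute only a bounded factor, and $EW_h^2\le C$.

The second derivative of $\phi(\theta)/\theta$ is at least $-2a\kappa'/\theta^2\ge2a/\theta^4$, and its first derivative vanishes at $\theta_*=q\theta$. Hence $h[\phi(q\theta)-q\phi(\theta)]\le-\eta^2$. For independent centred variables and $1\le q\le2$, von Bahr and Esseen (1965) showed that $E|\sum Z_i|^q\le2\sum E|Z_i|^q$. Applied conditionally on the population at time $jh$, this gives

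$$E|W_{(j+1)h}-W_{jh}|^q\le Ce^{-j\eta^2}.$$

Thus $EW_t^q$ is bounded. By Hölder's inequality, $P(W_t\ge1/2)\ge c_\eta>0$ for all $t$.

Next I bound $E\log W_t$, by the argument of Dekking and Host (1991). Consider the founder and the child with the smallest mark among those born to it before time $h$. This mark has mean $1/\theta_*$. By (2), the terms $w'$ and $w''$ that these two individuals contribute to $W_h$ satisfy $E|\log w'|+E|\log w''|\le C$. Furthermore,

$$\log W_{(j+1)h}\ge\min(\log w',\log w'')+\max(\log W',\log W''),$$

where $W'$ and $W''$ are independent copies of $W_{jh}$. By induction, $E\log W_{jh}$ is finite, and by Jensen's inequality $E\log W_t$ is non-increasing in $t$. Taking expectations therefore gives $E|\log W'-\log W''|\le2C$. It follows that $E|\log W_{jh}-E\log W_{jh}|\le2C$. Together with $P(W_{jh}\ge1/2)\ge c_\eta$, this shows that $E\log W_t\ge-C_\eta$ for all $t$.

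Finally, let $\Psi(z)=E\log\sum_ie^{zY_i(\ell)}$. This function is convex, is at most $\ell\phi(z)$, and satisfies $\Psi(\theta)\ge\ell\phi(\theta)-C_\eta$. With $\theta_1=(1-2\eta)\theta_*$, we get

$$\Psi(1)\ge\Psi(\theta)+(1-\theta)\frac{\Psi(\theta)-\Psi(\theta_1)}{\eta\theta_*}\ge\ell\big[\phi(\theta)+(1-\theta)\phi'(\theta_1)\big]-\frac{C'_\eta}{\theta_*}.$$

Here $\phi(\theta)\ge\theta G$. Also $\phi''\le C\beta^2$ on $[\theta_*/2,\theta_*]$ and $G\ge\beta^2\theta_*/2$, so $\phi'(\theta_1)\ge(1-C\eta)G$. Taking $\eta$ small and using (5) proves the lemma. ∎

### 3.4 Proof of the lower bound for $\Lambda$

**Lemma 3.** *If two cumulative divergence functions satisfy $A\ge A_1$, then $E\Lambda(\beta)$ is at least as large for $A$ as for $A_1$.*

*Proof.* Run the same fragmentation on both clocks. Given the fragmentation, the projections $z_j=\beta\cdot x_j$ of $n$ data points are jointly Gaussian with variances $\beta^2$. Their covariances are $\beta^2$ times the divergence times, which are no larger for $A$ than for $A_1$.

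The function $\log(n^{-1}\sum e^{z_j})$ has non-positive mixed second derivatives. By Slepian's interpolation, its expectation is therefore at least as large for $A$. It converges almost surely to $\Lambda(\beta)$. It is also uniformly integrable, since it is at least $n^{-1}\sum z_j$ and its exponential has constant mean. ∎

Fix $\epsilon\in(0,1)$, and consider those numbers $a_j=(3\beta^2/\pi^2)(1+\epsilon)^{-j}$, $j\ge0$, that are at least $\epsilon$. Let $\tilde a(t)$ be the largest of them not exceeding $\hat a(t)$, or zero if there is none. This is a non-decreasing step function whose integral lies below $A$. For large $\beta$,

$$G(\hat a,\beta)\le(1+\epsilon)G(\tilde a,\beta)+\gamma(2\epsilon)^{1/3}\beta^{4/3}.$$

By concavity of the logarithm,

$$\log\sum_ie^{Y_i+\Lambda_i}\ge\log\sum_ie^{Y_i}+\frac{\sum_ie^{Y_i}\Lambda_i}{\sum_ie^{Y_i}}.$$

With (1), this shows that the expected log sums for successive time intervals may be added to give a lower bound. An interval on which $\tilde a=0$ contributes zero. Lemmas 2 and 3 now give

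$$E\Lambda(\beta)\ge(1-\epsilon)\int_0^1G(\tilde a(t),\beta)\,dt-C_\epsilon\sum_j(\beta^2/a_j)^{1/3}.$$

The last sum is geometric, and is $O(\beta^{2/3})$ for fixed $\epsilon$. Hence $\liminf E\Lambda/F\ge1$. Combined with (8), this shows that $\Lambda(\beta)/F(\beta)\to1$ in $L^1$.

To obtain almost sure convergence, choose $s$ with $A(s)$ positive but small. Apart from a centred Gaussian term of order $\beta$, the variable $\Lambda^s$ is the $\Lambda$ belonging to $(A-A(s))_+$. That function lies above the convex function $(\hat A-A(s))_+$. By (6) and Hölder's inequality, the $F$ for the latter differs from ours by at most $\gamma A(s)^{1/3}\beta^{4/3}$. Lemma 3 and the $L^1$ convergence, applied to these two functions, show that we can fix $s$ so that

$$P\big(\Lambda^s(\beta)\ge(1-\epsilon)F(\beta)\big)\ge1/2\qquad\text{for all large }\beta.$$

List the children born to the founder before time $s$ in order of increasing mark. By (2) and the Borel–Cantelli lemma, for all large $j$ the $j$th child has $-\log m_j(s)\le2j^2$ and $|X_j(s)|\le j$.

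Put $n=\lceil|\beta|^{1/4}\rceil$. Except with probability $2^{-n}$, one of the first $n$ children has $\Lambda_j(\beta)\ge(1-\epsilon)F(|\beta|)$. In that case (1) gives

$$\Lambda(\beta)\ge(1-\epsilon)F(|\beta|)-O(|\beta|^{5/4}).$$

These exceptional probabilities are summable over $\beta\in\mathbb Z^p$, as are those in (8) with $z=\epsilon|\beta|^{4/3}$. So, almost surely, $\Lambda(\beta)\sim F(|\beta|)$ on the lattice.

By convexity and (7), $|\Lambda|$ is then $O(F(r))$ on the ball of radius $2r$. Its Lipschitz constant on the ball of radius $r$ is therefore $O(F(r)/r)$, and the result extends to all $\beta$.

### 3.5 From the Laplace transform to the tail

Fix a $\mu$ for which $\Lambda\sim F$, and let $R_n\to\infty$. Define $\beta_n$ by $F'(\beta_n)=R_n$, and put $f_n(u)=F(\beta_nu)/(\beta_nR_n)$. By (7), every subsequence has a further subsequence along which $f_n$ converges to a superlinear convex function $f$. Also by (7), $f(|u|)$ is differentiable on $\mathbb R^p$, with $f'(1)=1$ and $f(1)\le3/4$.

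Along this subsequence, $\Lambda(\beta_nu)/(\beta_nR_n)\to f(|u|)$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) says that a finite, differentiable limit of this kind implies a large deviation principle. Here the principle holds for $x/R_n$ under $\mu$, with speed $\beta_nR_n$ and rate $f^*(|x|)$, where $f^*$ is the Legendre transform of $f$.

This rate is continuous and non-decreasing in $|x|$. Both negative log probabilities in Theorem 1 are therefore asymptotic to

$$\beta_nR_nf^*(1)=\beta_nR_n(1-f(1))\sim I(R_n).$$

This completes the proof of Theorem 1. ∎

## 4 Examples

Let $\rho_n$ be the largest norm among the first $n$ data points. Given $\mu$,

$$P(\rho_n>R)\le n\mu(|x|>R),\qquad P(\rho_n\le R)\le\exp(-n\mu(|x|>R)).$$

Apply the Borel–Cantelli lemma along powers of two. It shows that $\rho_n$ eventually lies between the radii at which $-\log\mu(|x|>R)$ crosses $\log n-3\log\log n$ and $\log n+3\log\log n$. Theorem 1 therefore gives, almost surely,

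$$\rho_n\sim2\sigma J^{3/4}(\log n)^{1/4}\qquad\text{when }J<\infty.$$

### 4.1 Priors with $a(t)=c/(1-t)$

Here $J=(3/2)c^{1/3}$, so $16J^3=54c$. Let $\alpha_1=-2.338\ldots$ be the largest zero of the Airy function.

**Theorem 2.** *Let $a(t)=c/(1-t)$ with $c>0$. In any dimension, with probability one,*

$$-\log\mu(|x|>R)=\frac{(R/\sigma)^4}{54c}+\frac{|\alpha_1|\,(R/\sigma)^{8/3}}{12c}+o(R^{8/3}).$$

*The same holds for $-\log\mu(v\cdot x>R)$, for each fixed unit vector $v$.*

Inverting this as above gives, almost surely,

$$\rho_n=\sigma(54c\log n)^{1/4}-\big(\tfrac98|\alpha_1|+o(1)\big)\,\sigma\,(54c\log n)^{-1/12}.\tag{9}$$

The first term determines only $\sigma c^{1/4}$, but the second determines $\sigma c^{-1/12}$. Explicitly, $\rho_n/(\log n)^{1/4}\to\sigma(54c)^{1/4}$, and

$$\frac{(\log n)^{1/12}\,\big(\rho_n-2^{1/4}\rho_{\lfloor\sqrt n\rfloor}\big)}{2^{1/3}-1}\ \longrightarrow\ \tfrac98|\alpha_1|\,\sigma\,(54c)^{-1/12}.$$

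Two sample maxima thus give strongly consistent estimates of both parameters. It also follows that priors with different pairs $(c,\sigma)$ are mutually singular, even if $\mu$ is seen only outside a ball.

### 4.2 Priors with $a(t)=b+c/(1-t)^2$

For $b\ge0$ and $c>0$, the integral $J=\int_0^1(b+cu^{-2})^{1/3}du$ is finite, so the tails are again quartic. When $b=0$, the tail probability is $\exp(-(1+o(1))(R/\sigma)^4/(432c))$.

The integral is strictly increasing in $b$. With $c$ and $\sigma$ known, a single distribution drawn from the prior therefore determines $b$, even though $b$ is a vanishing part of $a(t)$ as $t\to1$.

### 4.3 Priors with $a(t)=c/(1-t)^\nu$

For $\nu>0$, the identity $G(a,\beta)=\beta^2G(a/\beta^2,1)$ gives

$$F(\beta)=c^{1/\nu}\beta^{2-2/\nu}\int_0^{(\beta^2/c)^{1/\nu}}G(u^{-\nu},1)\,du.$$

The integrand is bounded, and is asymptotic to $\gamma u^{-\nu/3}$ for large $u$. Taking Legendre transforms shows a transition at $\nu=3$:

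$$I(R)\sim\begin{cases}(1-\nu/3)^3R^4/(16c)&\text{if }\nu<3,\\[2pt] R^4/\big(128c(\log R)^3\big)&\text{if }\nu=3,\\[2pt] C_{\nu,c}\,R^{2+2/(\nu-2)}&\text{if }\nu>3.\end{cases}$$

Every tail exponent in $(2,4]$ can thus be obtained. By Theorem 1, no exponent outside this range can be.

## 5 Proof of the second-order result

In this section $a(t)=c/(1-t)$, and $X_i$ denotes the projection of a position on a fixed unit vector $v$. Put $T=\beta^{2/3}$ and

$$U_i(\tau)=\big(\beta X_i(\tau/T)-k_i\big)/T.$$

In the time $\tau$, each $U_i$ is a standard Brownian motion. Children are placed a distance $y$ below their parents, with intensity $a(\tau/T)\,d\tau\,dy$. The expectation of $\sum e^{\theta U_i}$ therefore grows at the exponential rate $a/\theta+\theta^2/2$. For constant $a$, the displacements at births form a branching-stable process in the sense of Bertoin, Cortines, and Mallein (2018).

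Define $\zeta(t)=(4a(t))^{1/3}$ and $\lambda=|\alpha_1|(3/4)^{1/3}$, and let

$$V(t)=\tfrac34\int_0^t\zeta=V(1)\big(1-(1-t)^{2/3}\big),\qquad K(t)=\lambda\int_0^t\frac{(\zeta')^{2/3}}{\zeta}=K(1)\big(1-(1-t)^{4/9}\big).$$

Here $V(1)=\frac98(4c)^{1/3}$ and $K(1)=\frac94\,3^{-2/3}(4c)^{-1/9}\lambda$. Note that $a/\zeta+\zeta^2/2=\zeta V'$.

Write $Q(R)=R^4/(54c)$ and $K_*=|\alpha_1|/(12c)$. For $\beta=Q'(R)=2R^3/(27c)$, direct calculation gives

$$\tfrac43V(1)\beta^{1/3}=R,\qquad\beta R-V(1)\beta^{4/3}=Q(R),\qquad K(1)\beta^{8/9}=K_*R^{8/3}.\tag{10}$$

### 5.1 The leading individuals at a time before one

Let

$$M(t)=\max_iU_i(Tt),\qquad N(t)=\frac1{\zeta(t)}\log\sum_ie^{\zeta(t)U_i(Tt)}\ \ge\ M(t).$$

**Lemma 4.** *Fix $t\in(0,1)$ and $\epsilon>0$. As $T\to\infty$:*

*(a) $N(t)\le TV(t)-(K(t)-\epsilon)T^{1/3}$, except with probability at most $\exp(-T^{1/5})$;*

*(b) $M(t)\ge TV(t)-(K(t)+\epsilon)T^{1/3}$, with probability tending to one.*

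*Proof of (a).* Fix $0\le s<s'\le t$, and condition on the population at time $s$. For $Ts\le\tau\le Ts'$, put

$$\tilde U_i(\tau)=U_i(\tau)-N(s)-T[V(\tau/T)-V(s)].$$

The argument of Lemma 1, applied on finer and finer partitions, shows that

$$\exp\big(\zeta(s)\{N(r)-N(s)-T[V(r)-V(s)]\}\big),\qquad s\le r\le s',$$

is a supermartingale. Put $z=T^{1/4}$. By the maximal inequality, no $\tilde U_i$ ever exceeds $z$, except with probability $e^{-\zeta(s)z}$.

Let $S$ be a standard Brownian motion plus compensated jumps, with jumps of size $-y$ having intensity $a(\tau/T)e^{-\zeta(\tau/T)y}d\tau\,dy$. Its variance per unit time is $1+2a/\zeta^3=3/2$. Tilting the mean measure of ancestral paths by $\exp(\int\zeta\,d\tilde U)$ gives the law of $S$; this is the many-to-one formula. Integrate by parts, and use the fact that $\sum_ie^{\zeta(s)\tilde U_i(Ts)}=1$. The result is

$$E\sum_ie^{\zeta(s')\tilde U_i(Ts')}\mathbf 1\{\text{the path to }i\text{ stays below }z\}\le\sup_{x\le0}E_x\Big[e^{\int S\,d\zeta(\tau/T)};\,S\le z\Big].\tag{11}$$

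Let $h=\zeta'(s)$, which is the minimum of $\zeta'$ on $[s,s']$. On the event $S\le z$, the exponent on the right is at most $Cz-(h/T)\int(z-S)\,d\tau$.

Cut the time interval into blocks of length $\ell T^{2/3}$, and divide space by $T^{1/3}$ and time by $T^{2/3}$. The increments of $S$ on a block converge to those of a Brownian motion $B$ with variance $3/2$. The convergence is uniform over blocks, since the jump rates and moments are bounded. The functional for one block is bounded and upper semicontinuous, and it tends to zero as the starting point moves away from the barrier. The upper limit of its expectation, uniformly over starting points, is therefore at most

$$q_\ell=\sup_{x\ge0}E_x\Big[e^{-h\int_0^\ell B};\,B\ge0\text{ on }[0,\ell]\Big].$$

The classical Feynman–Kac estimate (Mallein 2015, Lemma 2.3, rescaled to variance $3/2$) states that $\ell^{-1}\log q_\ell\to-\lambda h^{2/3}$. Multiply over blocks, and let first $T$ and then $\ell$ go to infinity. This bounds the logarithm of (11) by $-(\lambda h^{2/3}(s'-s)-o(1))T^{1/3}$.

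By Markov's inequality, except with conditional probability $2e^{-\zeta(s)z}$,

$$N(s')-N(s)\le T[V(s')-V(s)]-\Big(\frac{\lambda\zeta'(s)^{2/3}(s'-s)}{\zeta(s')}-o(1)\Big)T^{1/3}.$$

Summing over a fixed, sufficiently fine partition of $[0,t]$ proves (a).

*Proof of (b).* I use the following case of Proposition 1.1 and Theorem 1.3 of Mallein (2015). Let $\mathcal L_u$, $0\le u\le1$, be laws of point processes with log-Laplace transforms $\phi_u$. Suppose that:

- the processes are never empty, and have two points above some fixed level with probability bounded away from zero;
- $\phi_u$ and its Legendre transform are finite on open domains and jointly smooth there;
- the solution $\theta_u$ of $\theta\phi_u'(\theta)=\phi_u(\theta)$ is increasing and continuously differentiable in $u$;
- the sum of $e^{\theta_ux}$ over the points $x$ has a second moment that is bounded in $u$.

If generation $j$ of a branching random walk is produced using $\mathcal L_{j/n}$, then its maximum in generation $n$ is

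$$M_n=n\int_0^1\phi_u'(\theta_u)\,du-\frac{|\alpha_1|\,n^{1/3}}{2^{1/3}}\int_0^1\frac{\big(\dot\theta_u^2\,\phi_u''(\theta_u)\big)^{1/3}}{\theta_u}\,du+o_P(n^{1/3}).$$

Let $\mathcal L_u$ describe the $U_i$ after one unit of time, when the birth intensity has the constant value $a(ut)$. Then $\phi_u(\theta)=a(ut)/\theta+\theta^2/2$, whose derivative maps $(0,\infty)$ onto $\mathbb R$. Also $\theta_u=\zeta(ut)$ and $\phi_u''(\theta_u)=3/2$. The second moment is bounded by splitting over pairs, as in Lemma 2. All the conditions hold, and

$$M_n=(n/t)V(t)-(n/t)^{1/3}K(t)+o_P(n^{1/3}).$$

It remains to embed this walk in our population. Take $n=\lfloor Tt\rfloor-n_0$, and divide $[0,Tt]$ into intervals of length $d=Tt/(n+1)$, numbered from $0$ to $n$. The function $\log a$ is Lipschitz on $[0,t]$. If the constant $n_0$ is large enough, the birth intensity on interval $j\ge1$ is therefore at least $d^{-3/2}a(jt/n)$.

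Keep only the founder on interval $0$, and thin the births to this intensity on the other intervals. By scaling, the displacements over interval $j$ are then $\sqrt d$ times a sample from $\mathcal L_{j/n}$. Thus $M(t)$ is stochastically at least $\sqrt d\,M_n+O_P(1)$. Since $d=1+O(1/T)$, part (b) follows. ∎

### 5.2 Proof that the tail is no heavier than claimed

Fix $t$ close to one, and put $\theta=\zeta(t)/T$, which is less than one for large $T$. Since $m_i\le e^{-k_i}$, equation (1) gives

$$e^{\theta\Lambda}\le\sum_ie^{\zeta(t)U_i(Tt)}e^{\theta\Lambda_i}.$$

Apply Lemma 1 to each $\Lambda_i$, with exponent $\min(1,\zeta(r)/T)$ at time $r$. As in (6), the integrand is at most $T^2V'(r)$. Hence

$$E\big[e^{\theta\Lambda}\mid\text{population at }t\big]\le\exp\big(\theta\{TN(t)+T^2[V(1)-V(t)]\}\big).$$

Now use Markov's inequality, allowing an excess of $T^{1/4}/\theta=o(T^{4/3})$, together with Lemma 4(a). For any $\epsilon>0$ and all large $\beta$, we obtain

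$$P\big(\Lambda(\beta v)>V(1)\beta^{4/3}-(K(1)-\epsilon)\beta^{8/9}\big)\le2\exp(-T^{1/5}).$$

The set $\{|x|>R\}$ is covered by polynomially many half-spaces $\{v\cdot x>R-1/R\}$. On each, use the bound $\mu(v\cdot x>r)\le e^{\Lambda(\beta v)-\beta r}$, with $\beta=Q'(R)$. Changing $R$ by $O(1/R)$ changes $Q(R)$ by only $O(R^2)$. By (10), and the Borel–Cantelli lemma along $R=\sqrt j$, almost surely

$$-\log\mu(|x|>R)\ge Q(R)+(K_*-o(1))R^{8/3}.\tag{12}$$

### 5.3 Proof that the tail is no lighter than claimed

The Laplace transform locates the mass only to within $o(R^{1/3})$, and a shift of that size can change $Q(R)$ by much more than $R^{8/3}$. I will instead follow one individual to time $1/2$, and let its descendants correct the error in its position.

Let $L(R)=-\log\mu(v\cdot x>R)$, and let $g(R)$ be its smallest median. The function $g$ is non-decreasing, and it is finite by Theorem 1. For this divergence function, $\mu^t$ has the law of $\mu$ scaled by $\sqrt{1-t}$.

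I first show that, for large $R$,

$$P\big(L(R)>g(R+R^{-1/2})+2R^{9/4}\big)\le\exp(-R^{1/6}).\tag{13}$$

Consider the children born to the founder before time $R^{-2}$ with marks below $R^{9/4}$. Their number is Poisson with mean at least $cR^{1/4}$. At time $R^{-2}$, each has a $N(0,R^{-2})$ position and a bounded value of $Ee^{\Delta_i}$. So, except with probability $\exp(-R^{1/5})$, at least $R^{1/5}$ of them have position above $-R^{-3/4}$ and mass above $\exp(-2R^{9/4})$.

For large $R$, we have $(R+R^{-3/4})/\sqrt{1-R^{-2}}\le R+R^{-1/2}$. Independently, and with probability at least $1/2$, each of these children therefore sends a fraction at least $\exp(-g(R+R^{-1/2}))$ of its mass beyond $R$. This proves (13).

Now put $\delta=1/2$ and $\beta=Q'(R)$, and let $i$ attain the maximum in

$$D(\beta)=\max_j\,[\beta X_j(1/2)-k_j]=TM(1/2).$$

By Lemma 4,

$$D(\beta)=(1-\delta^{2/3})V(1)\beta^{4/3}-(1-\delta^{4/9})K(1)\beta^{8/9}+o_P(\beta^{8/9}).\tag{14}$$

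The function $D$ is convex, and $X=X_i(1/2)$ is a subgradient at $\beta$. Bound $X$ by the difference quotients over $[\beta-\eta\beta^{7/9},\beta]$ and $[\beta,\beta+\eta\beta^{7/9}]$. By (14), each quotient is

$$\tfrac43(1-\delta^{2/3})V(1)\beta^{1/3}+O(\eta\beta^{1/9})+o_P(\beta^{1/9}).$$

Since $\eta$ is arbitrary, (10) gives

$$X=x_*+o_P(R^{1/3}),\qquad x_*=(1-\delta^{2/3})R.$$

The mass of this individual is adequately described by $k_i$. To see this, use (3) with $w_0=1+e^{-y}$ and $w_1=e^{-y/T}(1+e^{-y})$, which gives

$$E\sum_je^{U_j(T/2)+\Delta_j(1/2)}\le\exp\big(T/4+A(1/2)(T+2)\big).$$

Since $U_i(T/2)\ge0$ with probability tending to one, $\Delta_i(1/2)=O_P(T)=O_P(R^2)$.

Keeping only the descendants of $i$ in (1), we have

$$L(R)\le k_i+\Delta_i(1/2)+L_1(R_1),\qquad R_1=(R-X)/\sqrt\delta=\delta^{1/6}R+o_P(R^{1/3}),$$

where $L_1$ is an independent copy of $L$. Expanding about $x_*$,

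$$Q(R_1)=\delta^{2/3}Q(R)-\beta(X-x_*)+O_P\big(R^2(X-x_*)^2\big).$$

Also $k_i=\beta X-D(\beta)$, so the terms linear in $X$ cancel. By (10) and (14),

$$k_i+Q(R_1)=Q(R)+(1-\delta^{4/9})K_*R^{8/3}+o_P(R^{8/3}).$$

Let $g^*(R)=\sup_{0\le r\le R}(g(r)-Q(r))_+$. Apply (13) to $L_1$, noting that a shift of order $R^{-1/2}$ changes $Q$ by $O(R^{5/2})$. For every small $\epsilon>0$, with probability tending to one,

$$L(R)\le Q(R)+(1-\delta^{4/9}+\epsilon)K_*R^{8/3}+g^*\big((\delta^{1/6}+\epsilon)R\big).$$

The median $g(R)$ therefore satisfies the same bound for large $R$. Consequently, for all $R\ge0$,

$$g^*(R)\le C_\epsilon+(1-\delta^{4/9}+\epsilon)K_*R^{8/3}+g^*\big((\delta^{1/6}+\epsilon)R\big).$$

Iterating and summing the geometric series gives

$$\limsup_{R\to\infty}\frac{g^*(R)}{R^{8/3}}\le K_*\,\frac{1-\delta^{4/9}+\epsilon}{1-(\delta^{1/6}+\epsilon)^{8/3}},$$

and the right side tends to $K_*$ as $\epsilon\to0$.

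Finally, (13) and the Borel–Cantelli lemma along $R=\sqrt j$ show that almost surely $L(R)\le Q(R)+(K_*+o(1))R^{8/3}$. Since $-\log\mu(|x|>R)\le L(R)$, this and (12) prove both statements of Theorem 2. ∎

## 6 Relationships to other priors for distributions

For a Dirichlet process, Doss and Sellke (1982) showed that minus the log of the tail probability is, up to logarithmic factors, the reciprocal of the tail probability of the base measure. With a Gaussian base measure, the tail is therefore doubly exponential in $R^2$. A Dirichlet process mixture of Gaussians, in contrast, has a tail at least as heavy as that of any one of its components.

Dirichlet diffusion trees lie strictly between these two cases. Neal (2001, Section 5) relates both of them to divergence functions with infinite peaks, which the assumptions of Section 2 exclude.

For the stable law process, the random tail is roughly a power of the base tail (Palacios Ramírez, *et al* 2022). A Gaussian base measure then again gives a log tail of order $R^2$. For Dirichlet diffusion trees the order itself changes, and Section 4.3 shows how it can be controlled.

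## 7 Discussion

An event of prior probability one has posterior probability one for almost every finite data set. With the parameters fixed, the tails found here are thus also the tails of distributions drawn from the posterior, and a finite amount of data does not revise them.

They also restrict which true distributions the prior can approximate in Kullback–Leibler divergence. If $J<\infty$, then almost surely $\int e^{\epsilon|x|^4}d\mu<\infty$ for small $\epsilon$. The variational inequality

$$\epsilon\int|x|^4dP_0\le\mathrm{KL}(P_0\,\|\,\mu)+\log\int e^{\epsilon|x|^4}d\mu$$

then shows that any $P_0$ with an infinite fourth moment is at infinite divergence from almost every $\mu$. An example is the $t$ distribution with four degrees of freedom. The usual Kullback–Leibler support condition for posterior consistency fails for such $P_0$, though this does not prove inconsistency.

These results are asymptotic, and convergence is slow. For $c=\sigma=1$, the second term in Theorem 2 exceeds the first until $R$ is about $5.8$. The estimates based on (9) show that $c$ and $\sigma$ can be identified, but they are not meant for practical use.

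I have not found the second term for divergence functions other than $c/(1-t)$. It also remains open whether a single distribution drawn from the prior determines the whole divergence function, which is relevant to Neal's suggestion that this function be modeled nonparametrically.
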